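# How Many Variables Must Be Observed to Identify a Cause?

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete orientation rules find the edge ends shared by all causal explanations of an independence model, even when latent and selection variables are allowed. These rules read the whole graph. We ask how many variables must be observed for conditional independence to identify the single relation "$a$ is an ancestor of $b$ or of a selection variable". For directed acyclic graphs (DAGs) on $n$ vertices with at most $d$ parents per vertex, with $d\ge2$ fixed, the worst case is $\Theta(\log n/\log\log n)$. If one vertex of a DAG with at most two parents per vertex is latent, all the remaining variables can be needed. All variables can also be needed in a maximal ancestral graph of degree four, whereas a bounded number suffices in DAGs of bounded degree. Finally, we construct DAGs with separating sets of size at most two in which an invariant tail is lost as soon as any variable is hidden.

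## 1 INTRODUCTION

The conditional independence relations of a DAG determine only part of its causal structure. When every variable is observed, that part is recorded by the essential graph (Verma and Pearl, 1991; Meek, 1995; Andersson et al., 1997). Ali et al. (2005) allowed latent and selection variables and gave complete rules for the invariant arrowheads. They also proved that admitting such variables removes no arrowhead from the essential graph. Zhang (2008) supplied complete rules for the invariant tails.

In these results new variables may be latent, but every vertex of the given graph stays observed. One might hope for more: that in a sparse graph any one conclusion survives when all but a few of the given variables become latent too. For example, in the DAG formed by $x\to v_1\leftarrow y$ and $v_1\to v_2\to\dots\to v_m$, the four variables $x,y,v_1,v_m$ already show that $v_1$ causes $v_m$.

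We determine how far this hope is justified. The *cost* of a conclusion is the least number of observed variables that identify it. The worst-case costs of an identifiable ancestor relation, with $n$ variables available, are as follows.

| Source of the independence model | Cost | Theorem |
|---|---|---|
| DAG of degree at most $d$ | $O_d(1)$ | 4.1 |
| DAG with at most $d\ge 2$ parents per vertex | $\Theta_d(\log n/\log\log n)$ | 3.3, 4.1 |
| DAG with at most two parents per vertex, one vertex latent | $n$ (for even $n\ge4$) | 3.1 |
| Maximal ancestral graph of degree at most four | $n$ (for even $n\ge4$) | 3.2 |

The closest earlier work gives sufficient conditions. Mani et al. (2006) studied the four-variable pattern above. Claassen and Heskes (2011) derived all invariant edge ends by recursion from minimal independences, and noted that one independence usually accounts for an entire long path. Our examples show that this economy can fail completely. Mooij and Claassen (2020) gave criteria for identifiable ancestors in terms of paths of unbounded length. Schubert et al. (2025) showed that definite non-ancestors of the targets may be discarded, which can leave all $n$ variables. Shiragur et al. (2024) and Franquesa Monés et al. (2026) count independence tests when all variables are available. We know of no earlier unbounded lower bound on the number of variables in sparse graphs, and no sublinear upper bound for ancestor relations.

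Section 2 gives definitions and two inference lemmas. Section 3 constructs the examples. Section 4 proves that the lower bound for DAGs with boundedly many parents has the right order.

## 2 BACKGROUND

### 2.1 GRAPHS AND SEPARATION

We use the terminology of Ali et al. (2005) for maximal ancestral graphs (MAGs). Every vertex is its own ancestor and descendant. We write $\mathrm{an}$ and $\mathrm{pa}$ for sets of ancestors and parents.

Let $R$ be a set of vertices in an ancestral graph without undirected edges. The *moral graph* of $\mathrm{an}(R)$ joins two vertices when $\mathrm{an}(R)$ contains a path between them whose interior vertices are all colliders. Equivalently, each district (component under bi-directed edges) of $\mathrm{an}(R)$ forms a clique together with its parents.

Call $x,y\in R$ *linked* if this moral graph has a path between them with interior outside $R$. Then $R\setminus\{x,y\}$ separates $x$ and $y$ exactly when they are not linked (Richardson and Spirtes, 2002). So two graphs have the same separations within a set $O$ if they have the same links for every $R\subseteq O$.

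### 2.2 EXPLANATIONS AND COST

Let $\mathcal G$ be a MAG with vertex set $V$, and let $O\subseteq V$.

**Definition 2.1** *An explanation of $O$ is a DAG whose vertices are divided into $O$, a set of latent variables, and a set $S$ of selection variables, with the following property. For distinct $x,y\in O$ and $Z\subseteq O\setminus\{x,y\}$, the set $Z\cup S$ separates $x$ and $y$ in the DAG if and only if $Z$ separates them in $\mathcal G$.*

In an explanation, write $u\leadsto v$ if $u\in\mathrm{an}(\{v\}\cup S)$. This relation is reflexive and transitive. Write $u\prec v$ if $u\leadsto v$ and $v\not\leadsto u$. If $u\not\leadsto x$ for some $x$, then $u\notin\mathrm{an}(S)$, so by acyclicity

$$u\not\leadsto x,\quad u\leadsto v,\quad u\ne v\qquad\Longrightarrow\qquad u\prec v. \tag{1}$$

**Definition 2.2** *The set $O$ forces a statement about $\leadsto$ if $O$ contains the vertices mentioned and the statement holds in every explanation of $O$. The cost of a statement is the least size of a set that forces it.*

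An explanation of a set also explains each of its subsets. Hence supersets of a forcing set are forcing, and costs at most add when statements are combined.

Each explanation induces a MAG on $O$. Its adjacent pairs are the inseparable ones, and its edge $(u,v)$ has a tail at $u$ exactly when $u\leadsto v$. Every MAG arises in this way (Richardson and Spirtes, 2002). Thus the end at $u$ of an edge $(u,v)$ of $\mathcal G$ is an invariant tail exactly when $V$ forces $u\leadsto v$. It is an invariant arrowhead exactly when $V$ forces $u\not\leadsto v$.

### 2.3 INFERRING ANCESTRAL RELATIONS

The next two lemmas are versions of facts from Spirtes et al. (1999) and Claassen and Heskes (2011, Lemma 2). Suppose that $Z$ separates $x$ and $y$ in $\mathcal G$. A vertex $u$ *spoils* $(x,y,Z)$ if $u\notin\{x,y\}\cup Z$ and $Z\cup\{u\}$ does not separate $x$ and $y$.

**Lemma 2.1** *If $u$ spoils $(x,y,Z)$ and $v$ does not, then $\{x,y,u,v\}\cup Z$ forces $u\not\leadsto v$.*

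**Proof**: In an explanation put $A=\mathrm{an}(\{x,y\}\cup Z\cup S)$. Conditioning on $u$ must change the moral graph, so $u\notin A$. If $u\leadsto v$, then $v$ is a proper descendant of $u$ and lies outside $A\cup\mathrm{an}(u)$. The moral graph of $A\cup\mathrm{an}(u)$ has a path from $x$ to $y$ avoiding $Z\cup S$. This path avoids $v$ and persists in the moral graph of $A\cup\mathrm{an}(v)$. So $v$ spoils the triple, a contradiction. □

**Lemma 2.2** *Suppose that $Z$ separates $x$ and $y$, and that $w$ is the only vertex of $Z$ on some collider-free path between them in $\mathcal G$. Then $\{x,y\}\cup Z$ forces "$w\leadsto x$ or $w\leadsto y$".*

**Proof**: A minimal separating subset of $Z$ contains $w$. In any explanation, a minimal separating set lies in $\mathrm{an}(\{x,y\}\cup S)$. □

**Corollary 2.1** *If $\langle u,v,w\rangle$ is an unshielded non-collider and $Z$ separates $u$ and $w$, then $\{u,w\}\cup Z$ forces "$v\leadsto u$ or $v\leadsto w$". By (1), it also forces "if $v\not\leadsto u$ then $v\prec w$".*

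Since $v\prec w$ includes $w\not\leadsto v$, this inference propagates along any path of unshielded non-colliders.

## 3 LOWER BOUNDS

The alternative explanations used for Theorems 3.1 to 3.3 have no selection variables. Those bounds therefore hold even if selection is ruled out in advance.

### 3.1 REPLACING CAUSATION BY CONFOUNDING

**Lemma 3.1** *Let $O$ be a set of vertices of a DAG $\Gamma$. Let $h$ be a vertex whose set $P$ of proper ancestors and set $F$ of descendants together cover $\Gamma$. Suppose that $K\subseteq P\setminus O$ is connected in the moral graph of $\mathrm{an}(h)$, and that:*

*(i) in that graph, every vertex of $(O\cap P)\cup\{h\}$ has a neighbor in $K$;*

*(ii) every edge of $\Gamma$ from $P$ to $F\setminus\{h\}$ starts in $K$.*

*Then $O$ has an explanation without selection variables in which no vertex of $O\cap P$ is an ancestor of a vertex of $F$.*

**Proof**: In $\Gamma$, rename each $x\in P$ as $x^\circ$ and make it latent. Add a disjoint copy of the subgraph on $P$, under the original names. For each $x\in O\cap P$, add a latent common parent $\ell_x$ of $x$ and $h$. No vertex of $O\cap P$ is now an ancestor of $F$. We compare links for $R\subseteq O$.

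If $R\subseteq P$, the two ancestral subgraphs coincide. Otherwise $h\in\mathrm{an}(R)$ in both DAGs. The two moral graphs then induce the same graph on $F\cap\mathrm{an}(R)$, and the same set $\partial$ of its vertices have neighbors outside $F$.

Each moral graph has a connected set, disjoint from $R$, that is adjacent to every vertex of $\partial\cup(R\cap P)$. In $\Gamma$ it is $K$, by (i) and (ii). In the new DAG it is $K^\circ$ together with the vertices $\ell_x$. This set is connected because, by (i), $K$ contains a parent of $h$.

Call $x\in R$ *attached* if $x\in P$, or if $x$ reaches $\partial$ by a path in $F$, possibly trivial, that meets $R$ only in $x$. In either moral graph, two vertices of $R$ are linked exactly when they are linked inside $F$ or are both attached. This condition is the same for the two graphs. □

### 3.2 ONE LATENT VARIABLE

For $m\ge2$, let $V$ consist of the following $2m$ vertices, in this order:

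$$u_0,\ q_1,\ u_1,\ u_2,\ q_2,\ u_3,\ q_3,\ \dots,\ q_{m-1},\ u_m.$$

For $m=2$ the list stops at $u_2$. Define $\Gamma_m$ on $V\cup\{\ell\}$ by giving $u_0$ and $\ell$ no parents and setting

$$\mathrm{pa}(q_1)=\{\ell\},\qquad \mathrm{pa}(u_1)=\{u_0,\ell\},$$

$$\mathrm{pa}(q_j)=\{u_j,\ell\}\ \ (j\ge2),\qquad \mathrm{pa}(u_{j+1})=\{u_j,q_j\}\ \ (j\ge1).$$

One may think of the $u_j$ as treatments, the $q_j$ as responses, and $\ell$ as an unrecorded state of health.

Define also a DAG $\mathcal D_m$ on $V$. Here $u_0$ and $q_1$ have no parents, and $\mathrm{pa}(u_{j+1})=\{u_j,q_j\}$ for $j\ge1$. The vertex $u_1$ and each $q_j$ with $j\ge2$ have all earlier vertices as parents. Every non-adjacent pair in $\mathcal D_m$ is separated by at most two vertices.

**Theorem 3.1** *The DAGs $\Gamma_m$ and $\mathcal D_m$ have the same separations within $V$. In this model $V$ forces $u_1\leadsto u_m$, and no proper subset of $V$ does.*

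**Proof**: There are three steps.

I. *The separations agree.* If $R=\{u_0,q_1\}$, neither graph has a link. If the last vertex of $R$ is $u_1$, or $q_j$ with $j\ge2$, all pairs are linked in both graphs. They are adjacent in the moral graph for $\mathcal D_m$, and have the common neighbor $\ell$ in that for $\Gamma_m$.

If the last vertex is $u_{j+1}$ with $j\ge1$, the same is true of all pairs of earlier vertices. Moreover, $u_{j+1}$ is adjacent only to $u_j$ and $q_j$ in both moral graphs. So the links agree in every case.

II. *$V$ forces $u_1\leadsto u_m$.* The vertex $u_1$ spoils $(u_0,q_1,\emptyset)$, so $u_1\not\leadsto u_0$. Corollary 2.1, applied along $u_0,u_1,\dots,u_m$ in $\mathcal D_m$, gives $u_1\prec\dots\prec u_m$.

III. *No vertex can be omitted.* It suffices to consider $O=V\setminus\{z\}$ with $z\ne u_1,u_m$. If $z\in\{u_j,q_j\}$ with $j\ge1$, apply Lemma 3.1 to $\Gamma_m$ with $h=u_{j+1}$ and $K=\{\ell,z\}$. In the moral graph of $\mathrm{an}(h)$, the vertex $\ell$ is adjacent to all other vertices of $P$, and $z$ is adjacent to $h$. Every edge from $P$ to $F\setminus\{h\}$ starts at $\ell$. The lemma gives an explanation with $u_1\not\leadsto u_m$.

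If $z=u_0$, modify $\Gamma_m$ by making $\ell$ the only parent of $u_2$. Then $u_1$ has no children. For $R\subseteq\{q_1,u_1,u_2\}$, all pairs are linked before and after the change.

For any other $R\subseteq O$ we have $q_2\in\mathrm{an}(R)$, so $u_2$ is adjacent to $\ell$ in both moral graphs. These graphs then differ only at $u_0,q_1,u_1$. Each of these vertices, when present, is adjacent to $\ell$, and so are all its other neighbors. Paths through them can be rerouted through $\ell$, so the links agree. □

### 3.3 ANCESTRAL GRAPHS OF BOUNDED DEGREE

The graph $\mathcal D_m$ has vertices of high degree. Bi-directed edges allow these to be avoided. On the same vertex set, let $\mathcal G_m$ have all edges of the forms

$$u_i\to u_{i+1},\qquad q_i\to u_{i+1},\qquad q_i\leftrightarrow u_i,\qquad q_i\leftrightarrow q_{i+1}.$$

**Theorem 3.2** *The graph $\mathcal G_m$ is a MAG of degree at most four, and each non-adjacent pair is separated by at most two vertices. In this model $V$ forces $u_1\leadsto u_m$, and no proper subset of $V$ does.*

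**Proof**: The graph is clearly ancestral, with degree at most four. Non-adjacent $q_i,q_j$ are separated by the empty set. If $x$ is neither adjacent to $u_i$ nor a descendant of it, then $\mathrm{an}(\{x,u_i\})$ contains no spouse or child of $u_i$. So $\mathrm{pa}(u_i)$ separates this pair. Step II of the previous proof applies unchanged.

Now omit $z\ne u_1,u_m$. Choose $j\ge1$ with $z\in\{u_j,q_j\}$, or take $j=1$ if $z=u_0$. Let $P=\{u_0,\dots,u_j,q_1,\dots,q_j\}$. Form $\mathcal G'$ by deleting the two directed edges into $u_{j+1}$ and adding $x\leftrightarrow u_{j+1}$ for every $x\in P$. This graph is ancestral, and $u_1$ is not an ancestor of $u_m$ in it.

Let $R\subseteq V\setminus\{z\}$. If $u_{j+1}\notin\mathrm{an}(R)$, the two ancestral subgraphs coincide. Otherwise let $\partial$ consist of the district of $u_{j+1}$ in $\mathrm{an}(R)$ and its parents, with $P$ removed. This set is the same in both graphs. The moral graphs agree outside $P$, and all neighbors of $P$ lie in $P\cup\partial$.

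It therefore suffices to join any two vertices of $\partial\cup(R\cap P)$, in each moral graph, by a path with interior outside $R$. In $\mathcal G'$ they are adjacent. In $\mathcal G_m$ there are two cases.

- If $q_{j+1}$ exists and lies in $\mathrm{an}(R)$, then $P\cup\partial$ is a district together with its parents, and so is a clique.
- Otherwise $\partial=\{u_{j+1}\}$ and $P$ is a clique. If $z\in\{u_j,q_j\}$, it is a common neighbor of the two vertices. If $z=u_0$, both lie in the triangle on $u_1,q_1,u_2$.

Thus the links agree. Replacing each bi-directed edge of $\mathcal G'$ by a latent common parent gives the required explanation. □

### 3.4 DAGS WITH TWO PARENTS PER VERTEX

**Theorem 3.3** *There are DAGs on $n$ vertices, with at most two parents per vertex, in which a relation $a\leadsto b$ is forced by $V$ and has cost at least $(1-o(1))\log n/\log\log n$.*

**Proof**: Let $t\ge3$. Take the complete $t$-ary tree with levels $L_0,\dots,L_t$, directed away from the root. Number its vertices $0,\dots,N-1$ so that the children of a non-leaf $i$ are $ti+1,\dots,ti+t$. Add the edges $i\to i+1$ for $1\le i<N-1$. Put $a=0$ and $b=N-1$.

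I. *$V$ forces $a\leadsto b$.* Suppose that $a\not\leadsto b$. The triple $\langle1,0,3\rangle$ is an unshielded non-collider, so $a\prec u$ for some $u\in\{1,3\}$. Every consecutive triple on the path

$$a,\ u,\ tu+t,\ tu+t+1,\ \dots,\ b$$

is an unshielded non-collider. Corollary 2.1 gives $a\leadsto b$, a contradiction.

II. *No set of at most $t$ vertices forces $a\leadsto b$.* Let $O$ be such a set, containing $a$ and $b$. It misses some level $L_g$ with $1\le g\le t-1$.

Each $x\in O$ in an earlier level has $t$ tree paths down to $L_g$ that are disjoint apart from $x$. One of them avoids $O\setminus\{x\}$. Choose such a path for each $x$ and delete its first vertex. Let $K$ be the union of these paths and $L_g$.

The set $K$ avoids $O$, and it is connected because the added edges form a path through $L_g$. Let $h$ be the first vertex of $L_{g+1}$. Its proper ancestors are the vertices of $L_0,\dots,L_g$, and all other vertices are its descendants. Every edge leaving these levels starts in $L_g$. Lemma 3.1 now gives an explanation with $a\not\leadsto b$.

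Finally, $N\le2t^t$. Choose the largest $t$ with $2t^t\le n$ and add isolated vertices, which do not affect the cost. Then $t=(1-o(1))\log n/\log\log n$. □

### 3.5 INVARIANT TAILS

An ancestor relation can be turned into a tail on an edge. Given a DAG $\mathcal D$ on $V$ and $b\in V$, form $\mathcal D^*$ on $V^*=V\cup\{p,r,c\}$ by adding

$$b\to p\to r\to c\qquad\text{and}\qquad x\to c\ \text{ for all }x\in V.$$

**Lemma 3.2** *The set $V^*$ forces $b\leadsto c$. If $a\ne b$ and $V$ forces $a\leadsto b$ in $\mathcal D$, with cost $\kappa$, then $V^*$ forces $a\leadsto c$ in $\mathcal D^*$, with cost at least $\kappa+3$.*

**Proof**: The triples $\langle c,b,p\rangle$, $\langle b,p,r\rangle$ and $\langle p,r,c\rangle$ are unshielded non-colliders. So $b\not\leadsto c$ would give $b\prec p\prec r\prec c$, which is absurd. The separations within $V$ are unchanged, so $V^*$ also forces $a\leadsto c$.

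Let $O^*$ force $a\leadsto c$. When $c\in R$, the moral graph for $\mathcal D^*$ is complete on $V^*\setminus\{p\}$, and $p$ is adjacent only to $b$ and $r$.

Suppose that $O^*$ omits one of $b,p,r$. Then all pairs are linked in every $R\subseteq O^*$ containing $c$. Delete the edges into $c$, and give $c$ a latent common parent with each other observed vertex. This explains $O^*$ with $a\not\leadsto c$. Hence $b,p,r\in O^*$.

Now suppose that $O=O^*\cap V$ has an explanation with $a\not\leadsto b$. Add $b\to p\to r\to c$ and $b\to c$, and give $c$ a latent common parent with each vertex of $O\setminus\{b\}$. We compare links, computed in the explanation with $S$ added to $R$.

If $c\in R$, the vertices of $R\setminus\{p\}$ are pairwise linked through the new latent vertices. These latent vertices are adjacent to $b$ and $r$, which are the only neighbors of $p$. So the links are those of $\mathcal D^*$. If $c\notin R$ but $R$ meets $\{p,r\}$, each moral graph is that for $(R\cap V)\cup\{b\}$ with a path hanging from $b$. Its links are determined by those of that set.

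We have explained $O^*$ with $a\not\leadsto c$, a contradiction. Thus $|O|\ge\kappa$. □

**Corollary 3.1** *For every odd $n\ge7$ there is a DAG on $n$ vertices that has an invariant tail of cost $n$, and in which each non-adjacent pair is separated by at most two vertices.*

**Proof**: Apply Lemma 3.2 to $\mathcal D_m$ with $a=u_1$ and $b=u_m$. Each new non-adjacent pair is separated by $\{b\}$, $\{p\}$ or $\{b,r\}$. □

## 4 A MATCHING UPPER BOUND FOR DAGS

Throughout this section, $\mathcal D$ is a DAG on $n$ vertices with at most $d\ge2$ parents per vertex. Each non-adjacent pair is separated by the parents of one of its members. So each use of Corollary 2.1 costs at most $d+2$.

**Theorem 4.1** *If $V$ forces $a\leadsto b$, then its cost is $O_d(\log n/\log\log n)$. If $\mathcal D$ has degree at most $d$, the cost is $O_d(1)$.*

The proof first finds a short path of descendants of $a$, and then moves this path towards $b$. Either it soon reaches a place with a small separating set, or the number of places it can reach grows too quickly.

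Let $\mathcal E$ be the essential graph of $\mathcal D$. Its *components* are the connected components of its undirected part. We use these facts (Meek, 1995; Chickering, 1995; Andersson et al., 1997):

- $\mathcal E$ has no partially directed cycle, and its components are chordal.
- A vertex with a directed edge into a component has a directed edge to every vertex of that component.
- The DAGs equivalent to $\mathcal D$ are obtained by orienting each component without cycles or unshielded colliders. Each undirected edge occurs in both directions.
- All these DAGs have at most $d$ parents per vertex.

A path in $\mathcal E$ is *forward* if it traverses no directed edge backwards. A *chain* is a forward path whose consecutive triples are unshielded. These triples are non-colliders. By the second fact, the undirected edges of a chain precede its directed edges.

### 4.1 INFERENCES OF BOUNDED COST

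The first lemma is a quantitative form, for DAGs, of the two kinds of arrowhead in Claassen and Heskes (2011, Lemma 7). Compare also the proxy rules of Shiragur et al. (2024).

**Lemma 4.1** *If $u\to v$ is directed in $\mathcal E$, then $v\not\leadsto u$ has cost at most $2d+4$.*

**Proof**: Let $T(w)$ be the set of triples $(x,y,Z)$ with $|Z|\le d$ that $w$ spoils. By Lemma 2.1, $T$ can only grow along edges of $\mathcal D$. Call an edge *primary* if $T$ grows strictly along it. Both edges of an unshielded collider are primary.

We claim that $u\to v$ is the last edge of a chordless directed path $v_0\to v_1\to\dots\to v$ in $\mathcal D$ whose only primary edge is the first. This is trivial if $u\to v$ is primary. For the other edges, use induction along Meek's three rules, which build $\mathcal E$ from the unshielded colliders.

*Rule 1: $w\to u$ is already directed, and $w,v$ are non-adjacent.* Extend the path for $w\to u$ to $v$. Since $u\to v$ is not primary, every other parent of $v$ is adjacent to $u$. The only such vertex on the old path is $w$, so no chord arises.

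*Rule 2: $u\to w\to v$ is already directed.* Then $T(u)=T(w)=T(v)$. The path for $w\to v$ is $v_0,\dots,v_k=w,v$ with $k\ge1$, and $u$ is not on it. Let $i$ be least with $v_i$ adjacent to $u$. The edge cannot be $u\to v_i$. For $i=0$ this would contradict $T(v_0)\subsetneq T(u)$. For $i\ge1$ it would make an unshielded collider at $v_i$, although $T(u)=T(v_i)$. So $v_i\to u$ and $i<k$, and $v_0,\dots,v_i,u,v$ is the required path.

*Rule 3: $x\to v\leftarrow y$ is unshielded, and $\langle x,u,y\rangle$ is a non-collider.* Every set separating $x$ and $y$ contains $u$, so $u\to v$ is primary.

This proves the claim. If $u\to v$ is primary, Lemma 2.1 gives cost at most $d+4$. Otherwise a triple in $T(u)\setminus T(v_0)$ gives $u\not\leadsto v_0$. The set $\mathrm{pa}(v)$ separates $v_0$ and $v$ and meets the path only in $u$. Lemma 2.2 and (1) give $u\prec v$. At most $2d+4$ vertices were used. □

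**Lemma 4.2** *Let $v_0,\dots,v_j$ be a chain of undirected edges, with $j\ge1$. The statement "if $v_0\prec v_1$, then $v_0\leadsto v_j$ and $v_{j-1}\prec v_j$" has cost $O(d)$.*

**Proof**: Assume $j\ge2$. The chain is chordless, since its component is chordal. It is a directed path in an equivalent DAG containing $v_0\to v_1$. There $\mathrm{pa}(v_j)$ separates $v_0$ and $v_j$ and meets the chain only in $v_{j-1}$. Lemma 2.2 gives "$v_{j-1}\leadsto v_0$ or $v_{j-1}\leadsto v_j$".

The same argument for the reversed chain $v_{j-1},\dots,v_0$ gives "$v_1\leadsto v_0$ or $v_1\leadsto v_{j-1}$"; this is trivial when $j=2$. If $v_0\prec v_1$, we obtain in turn $v_1\leadsto v_{j-1}$, then $v_{j-1}\not\leadsto v_0$, and then $v_{j-1}\prec v_j$. □

### 4.2 REACHING THE TARGET

Let $A$ be the set of vertices with a forward path to $b$. It is a union of components and is ancestral in $\mathcal D$. An *exit* is either $b$ or a vertex with a directed edge of $\mathcal E$ into $A$.

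Fix a topological order of the components in $A$. The component of $b$ is last, and $b$ is its only exit. Every component in $A$ contains an exit. Consequently every exit reaches $b$ by directed edges of $\mathcal E$.

Call a forward path $v_0,\dots,v_d$ *secured* in an explanation if $a\leadsto v_i$ for all $i$, and $v_i\not\leadsto v_{i-1}$ for all $i\ge1$.

**Lemma 4.3** *Let $v_0,\dots,v_d$ be a forward path ending at an exit. The statement "if this path is secured, then $a\leadsto b$" has cost $O_d(\log n/\log\log n)$. If $\mathcal D$ has degree at most $d$, the cost is $O_d(1)$.*

**Proof**: Assume $v_d\ne b$. There are three steps.

I. *A secured path can be advanced along a directed edge at cost $O(d)$.* Let $v_d\to w$ in $\mathcal E$. There are no partially directed cycles, so $w$ is off the path and every $v_i$ adjacent to $w$ is a parent of $w$. Since $w$ has at most $d$ parents, some $v_i$ with $i\ge1$ is adjacent to $w$ while $v_{i-1}$ is not. Corollary 2.1 gives $v_i\leadsto w$, and Lemma 4.1 gives $w\not\leadsto v_d$. So $v_1,\dots,v_d,w$ is secured.

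II. *A component with few exits just below it provides a shortcut.* Let $B\subseteq A$ be a component not containing $b$. Its *child components* are the components in $A$ that receive a directed edge from it. Call $B$ *light* if they contain at most $\Delta$ exits in total, where $\Delta$ is chosen below.

Suppose that $B$ is light. Let $e$ be an exit in its last child component, and let $v\in B$ be a parent of $e$. We claim that $e\leadsto b$ has cost $O(d\Delta)$. We may assume $e\ne b$.

Let $U$ be the union of $B$ and its child components. Obtain $N$ from $U$ by removing the exits of the child components, and put

$$M=(U\cup\mathrm{pa}(U))\setminus N.$$

There are at most $\Delta$ child components, so $|M|\le\Delta+d(\Delta+1)$.

Every child in $A$ of a vertex of $N$ lies in $U$. Hence, in the moral graph of $A$, all neighbors of $N$ lie in $N\cup M$. No vertex of $N\cup M$ lies in a component later than that of $e$. So $M$ separates $v$ and $b$, and a path $v\to e\to\dots\to b$ of directed edges of $\mathcal E$ meets $M$ only in $e$.

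Lemma 2.2 gives "$e\leadsto v$ or $e\leadsto b$", and Lemma 4.1 excludes the first alternative. This proves the claim.

III. *A light component, or $b$, is close.* For $j\ge1$, let $\mathcal B_j$ be the set of components in $A$ reached from $v_d$ by exactly $j$ directed edges. Let $X_j$ be the set of their exits. Every vertex of such a component is reached in $j$ steps, and $\mathcal B_1\ne\emptyset$.

Suppose that $\mathcal B_j\cup\mathcal B_{j+1}$ contains neither a light component nor that of $b$. Each exit has at most $d$ parents, and each component has at most $d$ parents outside itself. Therefore

$$d\,|X_{j+1}|\ge\Delta\,|\mathcal B_j|,\qquad d\,|\mathcal B_{j+2}|\ge|X_{j+1}|.$$

Take $\Delta=d^2s$ with $s=\max(2,\lceil\sqrt{\log n}\,\rceil)$. Then $|\mathcal B_{j+2}|\ge s|\mathcal B_j|$. There are at most $n$ components, so a light component or $b$ is reached within $O(\log n/\log s)$ steps.

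Use I to advance the path to $b$, or to the vertices $v$ and $e$ of II. In the latter case finish with II. The total cost is

$$O\!\left(d\,\frac{\log n}{\log s}+d^3s\right)=O_d\!\left(\frac{\log n}{\log\log n}\right).$$

If $\mathcal D$ has degree at most $d$, a component in $\mathcal B_1$ has at most $d$ vertices, and its child components have at most $d^2$ in total. Unless it contains $b$, it is light for $\Delta=d^2$. The cost is then $O(d^3)$. □

### 4.3 FINDING A SECURED PATH

A *fork* at $u$ is a pair of chains starting at $u$ whose second vertices $u',u''$ are distinct and non-adjacent. The triple $\langle u',u,u''\rangle$ is a non-collider, so "$u\leadsto u'$ or $u\leadsto u''$" has cost at most $d+2$.

We use the soundness and completeness of Zhang's (2008) rules, which are also tabulated by Claassen and Heskes (2011). When the class contains a DAG, its invariant arrowheads are those of the essential graph (Ali et al., 2005, Theorem 4.3). Rules R5 to R7 then never apply, since they create or start from an invariant undirected edge. Every invariant tail at $u$ on an edge $u\to v$ is thus derived in one of these ways.

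- **R1.** There is an invariant arrowhead on $x\to u$, with $x,v$ non-adjacent.
- **R4.** There is a discriminating path $\langle x,q,u,v\rangle$ with invariant arrowheads at $q$, on which $u$ is a non-collider. A longer discriminating path would need a bi-directed edge.
- **R8.** Both tails of some path $u\to w\to v$ were derived earlier.
- **R9.** The edge $u\to v$ and another chain from $u$ to $v$ form a fork.
- **R10.** A fork at $u$ ends in $w$ and $w'$, and both tails of $w\to v\leftarrow w'$ were derived earlier.

**Lemma 4.4** *If $V$ forces $a\leadsto b$, there is a set $W\subseteq V$ containing $a$ and $b$ such that every $u\in W\setminus\{b\}$ has one of the following:*

*(i) a directed edge $u\to v$ in $\mathcal E$, with $v\in W$, for which $u\leadsto v$ has cost $O(d)$;*

*(ii) a fork whose two chains end in $W$.*

**Proof**: Apply the rules to the DAG $\mathcal D^*$ of Section 3.5. Since $V$ is ancestral in $\mathcal D^*$, its essential graph agrees with $\mathcal E$ on $V$. All edges at $c$ are directed into $c$, because $x\to c\leftarrow r$ is unshielded for every $x\in V$. Hence a chain with both ends in $V$ stays in $V$.

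Let $W$ consist of those $u\in V$ for which $V^*$ forces $u\leadsto c$. It contains $a$ and $b$ by Lemma 3.2. By transitivity, it contains every vertex of $V$ with an invariant tail on an edge into $W\cup\{c\}$.

Fix $u\in W\setminus\{b\}$. Its neighbors lie in $V\cup\{c\}$. By completeness, the tail of $u\to c$ is derived. Consider the first tail derived at $u$ on an edge $u\to v$ with $v\in W\cup\{c\}$.

*R8* cannot derive this tail. Its middle vertex $w$ would lie in $W$, contradicting the choice of the first tail.

*R1.* We have $x\in V$, and $x$ is not adjacent to $v$, so $v\ne c$. Lemma 4.1 and Corollary 2.1 give (i).

*R4.* We have $x\to q\leftarrow u$ and $q\to v$. So $q,x\in V$, and again $v\ne c$. Observe $v$, its parents, and sets forcing $q\not\leadsto x$ and $q\not\leadsto u$. This takes $O(d)$ vertices, and Corollary 2.1 gives $q\prec v$. In the MAG of any explanation, $\langle x,q,u,v\rangle$ is therefore still a discriminating path. The set $\mathrm{pa}(v)$ separates $x$ and $v$ and contains $u$. So $u$ is a non-collider on the path, and $u\to v$ in that MAG (Ali et al., 2005, Section 2.3 and Lemma 3.2). This gives (i).

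*R9.* The second vertex of the other chain lies in $V$ and is not adjacent to $v$. So $v\ne c$, and (ii) holds.

*R10.* We have $w,w'\in W\cup\{r\}$. A chain from $u$ to $r$ passes through $b$ and can be cut there. This gives (ii). □

Every DAG equivalent to $\mathcal D$ is an explanation of $V$. In such a DAG, Lemma 4.4 and Corollary 2.1 give each $u\in W\setminus\{b\}$ a proper descendant in $W$. By acyclicity, every vertex of $W$ is an ancestor of $b$ in every equivalent DAG. In particular, $W\subseteq A$.

The next argument follows the critical-set idea of Fang et al. (2022).

**Lemma 4.5** *If $u\in W$ is not an exit, it has a fork of undirected chains that both end at exits.*

**Proof**: Let $C$ be the set of second vertices of undirected chains from $u$ to exits. If there is no such fork, $C\cup\{u\}$ is a clique. Maximum cardinality search can start with $C$ followed by $u$, and it orients a chordal graph without unshielded colliders (Tarjan and Yannakakis, 1984). So some equivalent DAG has $C\subseteq\mathrm{pa}(u)$.

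In that DAG take a shortest directed path from $u$ to $b$. It is chordless and lies in $A$. Up to its first exit, it uses only undirected edges of $\mathcal E$. Its second vertex therefore lies in $C$ and is a child of $u$, a contradiction. □

**Proof of Theorem 4.1**: There are three steps.

I. *A bounded family of routes.* For each $u\in W\setminus\{b\}$, fix an edge or a fork as in Lemma 4.4. For each non-exit in $W$, also fix a fork as in Lemma 4.5.

Start at $a$. Repeatedly append the edge, or one of the two chains, that Lemma 4.4 assigns to the current endpoint. Stop when the endpoint is $b$ or the walk $w_0,w_1,\dots$ has at least $d$ edges.

If the walk has at least $d$ edges, cut it at the first exit $w_j$ with $j\ge d$. If there is no such exit, append one of the two chains from Lemma 4.5. Call the result a *route*, and the appended parts its *pieces*.

There are at most $2^{d+1}$ routes, each with at most $d+1$ pieces. Each lies in $A$, ends at an exit, and uses only undirected edges after its first $d$ edges.

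II. *The observed set.* Mark position $j\ge1$ of a route if $j\le d$, if it is among the last $d+1$ positions, or if it ends a piece. Suppose that the edge into a marked position $j$ belongs to a piece beginning $u,u'$. Then the statement

$$\text{if }u\prec u',\text{ then }u\leadsto w_j\text{ and }w_{j-1}\prec w_j \tag{2}$$

has cost $O(d^2)$. For $j\le d$, use Corollary 2.1 at most $d$ times. For $j>d$, the piece is undirected up to $w_j$, and Lemma 4.2 applies.

Let $O$ contain $a$ and $b$ and, for every route, smallest sets forcing:

- each statement (2);
- the statement $u\leadsto v$, or the fork's disjunction, at the start of each piece;
- the statement of Lemma 4.3 for the last $d+1$ vertices, when these exist and are distinct.

The size of $O$ satisfies the claimed bounds.

III. *The set $O$ forces $a\leadsto b$.* Suppose that an explanation of $O$ has $a\not\leadsto b$. Whenever $a\leadsto u$, we then have $u\not\leadsto b$. So by (1), $u\leadsto u'$ implies $u\prec u'$ for $u'\ne u$.

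Build a route by choosing, at each fork, a chain whose first two vertices satisfy $u\leadsto u'$. By (2) and induction over the pieces, $a\leadsto w_j$ and $w_{j-1}\prec w_j$ hold at every marked position.

The route therefore cannot end at $b$, so it has at least $d$ edges. Its last $d+1$ vertices increase under $\prec$. They are thus distinct, and form a secured path ending at an exit. Lemma 4.3 gives $a\leadsto b$, a contradiction. □

## 5 CONCLUSIONS

Ali et al. (2005) showed that the arrowheads of an essential graph withstand the addition of latent variables. When each vertex has boundedly many parents, each arrowhead also withstands the loss of all but a bounded, suitably chosen set of the given variables. Identifiable ancestor relations do not: their worst-case cost has order $\log n/\log\log n$. With one latent variable, or in a MAG of degree four, there may be no variable that can be spared, even though every non-adjacent pair is separated by at most two vertices.

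These results concern what conditional independence identifies under faithfulness. Parametric assumptions or other constraints on the distribution may lower the costs. Our constant in Theorem 4.1 is exponential in $d$, and its true dependence on $d$ remains open.
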